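# Asymptotically Optimal Exact Matrix Completion Under a Joint Sparsity Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively chosen entries are needed to recover an $m\times n$ matrix $\mathbf M$ of rank $r$. Ramazanli and Póczos bounded this number using $k$ and $t$, the support sizes of the sparsest nonzero vectors in the column and row spaces. We introduce a joint parameter $\kappa$, the least number of nonzero entries in a rank-one matrix whose subtraction lowers the rank of $\mathbf M$. It is always at least $kt$, and it can be of order $\min(m,n)$ when $kt=1$. For $r\to\infty$ and $\log(1/\epsilon)=o(r)$, we give an algorithm that is told only $r$ and recovers $\mathbf M$ with probability $1-\epsilon$ from

$$(1+o(1))\Big[(m+n-r)r+\frac{mn}{\kappa}\log\frac r\epsilon\Big]$$

observations. This improves on earlier bounds in two ways. First, the parameter is stronger, and the dependence of the search term on the rank is logarithmic. Second, the leading constant is optimal: a matching lower bound holds when $\epsilon\to0$ and $\kappa\gg\log^2(r/\epsilon)$. We also treat unknown rank and prove a lower bound in the neighborhood of an arbitrary given matrix.

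## 1 Introduction

This paper determines, including the leading constant, how many observations adaptive exact matrix completion requires. An algorithm pays for two things. It must read the $(m+n-r)r$ degrees of freedom of the matrix, and it must search for the places where the rank is hidden. We identify the cost of the search and show that the two costs add.

Adaptive completion is relevant when each entry is a costly measurement that the experimenter may choose, as in gene expression studies or network tomography. In such settings a constant factor in the observation count is a constant factor in the budget.

Krishnamurthy and Singh (2013, 2014) showed that adaptivity removes the need for an incoherent row space. Balcan and Zhang (2016) lowered their count to $\mathcal O(\mu_0rn\log\frac r\epsilon)$, where $\mu_0$ is the column space coherence. Ramazanli and Póczos (2020) replaced coherence by the sparsities $k$ and $t$. Their main theorem gives recovery with probability $1-\epsilon$ from

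$$(m+n-r)r+\min\Big(\frac{2mn}{k}\log\frac r\epsilon,\ \frac{2mn}{kt}\big(r+2+\log\tfrac1\epsilon\big)\Big)\tag{1}$$

observations. Ramazanli (2022) reached the same count in a single pass. We know of no better published bound in these parameters.

These guarantees measure the column and row spaces separately. However, a sparse column vector and a sparse row vector are an obstacle only if the matrix couples them. Our parameter counts only coupled pairs.

**Our Contributions.**

- We give an algorithm, **ERP**, whose search cost is $\frac{mn}{\kappa}\log\frac{3r}{\epsilon}$ plus explicit error terms (Theorem 3). Its bound is never worse than (1) by more than a constant factor. It is polynomially better on some matrices, including some for which every bound involving $mn/(kt)$ is vacuous.
- We give a variant, **ERPE**, that needs no rank information (Theorem 5).
- We prove a lower bound with the same leading constant (Theorem 6). It also gives the sharp constant in the original parameters $k,t$.
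- We show that a search cost of about $\frac{mn}{\kappa}\log\frac1\epsilon$ is necessary near every matrix for which $mn/\kappa$ is large compared with the degrees of freedom (Theorem 8).

**Related Work.** Passive completion under incoherence goes back to Candès and Recht (2009). Candès and Tao (2010) proved a coupon-collector lower bound for it, and order-optimal passive rates were obtained recently (Hariri, 2026; Yan et al., 2026). Zhu, So and Ye (2009) studied adaptive recovery under a stability parameter equal to $t-1$.

Several of our tools come from earlier work.

- Growing a nonsingular submatrix from random entries is the method of Ramazanli and Póczos, and of the rank tester of Li, Wang and Woodruff (2014). See also Balcan et al. (2019).
- Choosing the next row from the last residual column is the idea of adaptive cross approximation (Bebendorf and Rjasanow, 2003). We make this choice at random and ration it.
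- The bound of our potential by the rank is a linear-algebraic form of the edge-strength inequality of Benczúr and Karger (1996). Related ideas appear in code sparsification (Khanna, Putterman and Sudan, 2024).
- The decay argument is a multiplicative drift argument (Doerr, Johannsen and Winzen, 2012).
- The lower bounds use the convexity count of Kővári, Sós and Turán (1954).

## 2 Preliminaries

**Notations.** The target $\mathbf M\in\mathbb R^{m\times n}$ has rank $r\ge1$, column space $\mathbb U$ and row space $\mathbb V$. For a matrix $\mathbf S$, we write $\mathbf S_{i:}$ and $\mathbf S_{:j}$ for its rows and columns, and $\operatorname{col}(\mathbf S)$ for its column space. The number of nonzero entries of a vector or matrix is $\|\cdot\|_0$. The indicator vector of a set $A$ is $1_A$, and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. Throughout, $0<\epsilon<1$ and

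$$D=(m+n-r)r\ \ge\ r\max(m,n),\qquad \lambda=\log(3/\epsilon)>1 .$$

### 2.1 Problem Setup

An algorithm observes entries one at a time. Each choice may depend on earlier answers and on a random seed. The output must equal $\mathbf M$ exactly.

**Nonsparsity-number.** Following Ramazanli and Póczos, let $\psi(\mathbb U)=\min\{\|x\|_0:0\ne x\in\mathbb U\}$. The parameters in (1) are $k=\psi(\mathbb U)$ and $t=\psi(\mathbb V)$.

**Joint nonsparsity-number.** For a matrix $\mathbf S$, define

$$\kappa(\mathbf S)=\min\big\{\|\mathbf Sx\|_0\,\|\mathbf S^\top y\|_0\ :\ y^\top\mathbf Sx\neq0\big\},\qquad \kappa(\mathbf 0)=\infty,$$

and write $\kappa=\kappa(\mathbf M)$. Both vectors in an admissible pair are nonzero, so

$$\kappa\ \ge\ \psi(\mathbb U)\,\psi(\mathbb V).$$

By Wedderburn's rank-one reduction theorem (see Chu, Funderlic and Golub, 1995), $\kappa$ is the least number of nonzero entries in a rank-one matrix whose subtraction lowers the rank. In particular, $\kappa$ is at least the number of entries that must be changed to lower the rank. Our algorithms never compute $\kappa$ or $\psi$.

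### 2.2 Matrix Completion with Adaptive Sampling

We first recall the algorithm **ERR** behind (1), in the language of elimination. Keep an estimate $\widehat{\mathbf M}$, initially zero, and call $\mathbf S=\mathbf M-\widehat{\mathbf M}$ the *residual*. Observing an entry of $\mathbf M$ reveals the same entry of $\mathbf S$. When $\mathbf S_{ij}\ne0$, the following step is available.

> **Pivot$(i,j)$.** Observe row $i$ and column $j$. Let $A$ be the support of $\mathbf S_{:j}$. Add $\mathbf S_{:j}\mathbf S_{i:}/\mathbf S_{ij}$ to $\widehat{\mathbf M}$, and increase the counter $\widehat r$ by one.

**ERR** sweeps through the columns, samples one entry in each, and pivots whenever the residual there is nonzero. It therefore pays for a new search at each of the $r$ pivots. This is the source of the factor $r$ in (1).

## 3 Main Results

We first introduce a potential that counts how many searches remain. We then give the algorithms and the lower bounds. All proofs are in the appendix.

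### 3.1 Progress Made by Each Pivot

Pivoting is the case $x=e_j$, $y=e_i$ of the following lemma. The statement about the rank is Wedderburn's.

**Lemma 1.** *Let $y^\top\mathbf Sx\ne0$ and $\mathbf S'=\mathbf S-\mathbf Sxy^\top\mathbf S/(y^\top\mathbf Sx)$. Then $\operatorname{rank}\mathbf S'=\operatorname{rank}\mathbf S-1$, $\operatorname{col}(\mathbf S')\subseteq\operatorname{col}(\mathbf S)$, and $\kappa(\mathbf S')\ge\kappa(\mathbf S)$.*

For each row index $i$, let

$$a_i(\mathbf S)=\min\{\|c\|_0: c\in\operatorname{col}(\mathbf S),\ c_i\ne0\},\qquad \Phi(\mathbf S)=\sum_{i=1}^m\frac1{a_i(\mathbf S)},$$

with $a_i=\infty$ for a zero row. Thus $\Phi(\mathbf 0)=0$.

**Lemma 2.** *Let $\mathbf S\neq\mathbf 0$.*

*(a) $1\le\Phi(\mathbf S)\le\min\{\operatorname{rank}\mathbf S,\ m/\psi(\operatorname{col}\mathbf S)\}$.*

*(b) $\|\mathbf S\|_0\ge\kappa(\mathbf S)\,\Phi(\mathbf S)$.*

*(c) Let $\mathbf S'$ result from a pivot in a column with support $A$, and let $f$ be the fraction of indices $i\in A$ with $\mathbf S'_{i:}=0$. Then $\Phi(\mathbf S')\le\Phi(\mathbf S)-f$.*

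By (b), a random entry finds a pivot with probability at least $\kappa\Phi/(mn)$. Part (c) suggests reading a random row of $A$ after each pivot. If its residual is nonzero, that row becomes the next pivot row and nothing is wasted. The probability that its residual is zero is at most the decrease of $\Phi$.

### 3.2 Exact Completion Problem

The following matrices show what $\kappa$ detects:

$$\mathbf A=\begin{bmatrix}1&0&0&0\\0&1&1&1\\0&1&1&1\\0&1&1&1\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0&1&1&1\\1&0&0&0\\1&0&0&0\\1&0&0&0\end{bmatrix}.$$

They have the same column space and the same row space, so neither coherence nor $\psi$ distinguishes them. Yet one unit of the rank of $\mathbf A$ sits in a single entry, while each unit of the rank of $\mathbf B$ occupies almost a whole row or column. For the $n\times n$ versions, $\kappa(\mathbf A)=1$ and $\kappa(\mathbf B)=n-1$.

#### 3.2.1 Known rank

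We call the reading of a random row of $A$ a *probe*. A failed probe can waste $n$ observations, so we allow only one failure per $n$ random entries.

> **ERP: Exact recovery with probes.**
>
> **Input:** $r$. **Initialize:** $\widehat{\mathbf M}=\mathbf 0$, $\widehat r=0$, $W=0$.
>
> For rounds $N=1,2,\dots$:
>
> 1. Call the round *funded* if $(W+1)n\le N$.
> 2. Observe a uniformly random entry $(i,j)\in[m]\times[n]$. If $\mathbf S_{ij}=0$, end the round. Otherwise run Pivot$(i,j)$.
> 3. If the round is funded, repeat the following probe. Draw $i$ uniformly from the set $A$ of the latest pivot, and observe row $i$.
>    - If $\mathbf S_{i:}=0$, the probe *fails*: increase $W$ by one and end the round.
>    - Otherwise run Pivot$(i,j)$ for the first $j$ with $\mathbf S_{ij}\neq0$.
>
> **Output** $\widehat{\mathbf M}$ as soon as $\widehat r=r$.

If $\widehat{\mathbf M}$ is stored in factored form, a random entry costs $\mathcal O(r)$ arithmetic operations. A pivot or probe costs $\mathcal O(r(m+n))$.

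**Theorem 3.** *For every $\mathbf M$ of rank $r$, **ERP** halts almost surely and outputs $\mathbf M$. With probability at least $1-\epsilon$, its number of observations is at most*

$$(m+n-r)r+\min\Big(\frac{mn}{\kappa}\log\frac{3r}{\epsilon}+E,\ \ \frac{4mn}{\kappa}(r+\lambda)\Big),$$

*where*

$$E=4n\lambda+n\min\Big(7\sqrt{\frac{m(r+\lambda)}{\kappa}},\ \frac{3m}{\psi(\mathbb U)}\Big).$$

**Corollary 4.** *Let $X=\frac{mn}{\kappa}\log\frac{3r}{\epsilon}$.*

*(a) The bound of Theorem 3 is always at most $10(D+X)$. If $\lambda\le r$, it is at most*

$$\Big(1+\frac{5}{\sqrt{\log(3r/\epsilon)}}+\frac{4\lambda}{r}\Big)(D+X).$$

*(b) Its excess over $D$ is at most*

$$\min\Big(\frac{8mn}{\psi(\mathbb U)}\log\frac{3r}{\epsilon},\ \frac{4mn}{\psi(\mathbb U)\psi(\mathbb V)}(r+\lambda)\Big).$$

For $\epsilon\le1/2$, part (b) recovers both branches of (1) up to absolute constants.

#### 3.2.2 Unknown rank

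Suppose now that we know only a number $K$ with $0<K\le\kappa$. Any positive lower bound on $\psi(\mathbb U)\psi(\mathbb V)$ will do.

> **ERPE: Exact recovery with probes and rank estimation.**
>
> **Input:** $K,\epsilon$. For integers $b\ge0$, put $T_b=\big\lceil\frac{mn}{K}\log\frac{3\cdot2^b(b+1)(b+2)}{\epsilon}\big\rceil$.
>
> Run the rounds of **ERP** without its stopping rule. After each round, let $b\ge0$ be the least integer with $\widehat r<2^b$.
>
> **Output** $\widehat{\mathbf M}$ and $\widehat r$ once at least $T_b$ funded rounds have been completed.

**Theorem 5.** *If $K\le\kappa$, then with probability at least $1-\epsilon$, **ERPE** outputs $\mathbf M$ and $r$ using at most*

$$(m+n-r)r+\frac{mn}{K}\log\frac{6r\log_2^2(8r)}{\epsilon}+E$$

*observations, with $E$ as in Theorem 3.*

### 3.3 Lower Bounds

For a class $\mathcal C$ of matrices, let $Q_\epsilon(\mathcal C)$ be the least $Q$ such that some algorithm makes at most $Q$ observations and recovers each member of $\mathcal C$ with probability at least $1-\epsilon$. The algorithm may know $\mathcal C$ and may use unlimited computation.

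**Theorem 6.** *Let the parameters vary so that $r\to\infty$ and $\epsilon\to0$, and put $L=\log(r/\epsilon)$. Let $\mathcal C$ be either of the following classes of $m\times n$ matrices of rank $r$.*

*(a) All those with $\kappa\ge K$, where $K\le(m-r+1)(n-r+1)$ and $K/L^2\to\infty$.*

*(b) All those with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$, where $k\le m-r+1$, $t\le n-r+1$ and $\min(k,t)/L\to\infty$. In this case put $K=kt$.*

*Then $Q_\epsilon(\mathcal C)\ge(1-o(1))\big(D+\frac{mn}{K}L\big)$.*

The upper limits on $K,k,t$ say only that the class is nonempty. Combining Theorem 6 with Corollary 4(a) gives the exact asymptotics.

**Corollary 7.** *If in addition $\log(1/\epsilon)=o(r)$, then*

$$Q_\epsilon(\mathcal C)=(1+o(1))\Big[(m+n-r)r+\frac{mn}{K}\log\frac r\epsilon\Big].$$

*Both **ERP** and **ERPE** attain this count.*

Theorem 6 is a worst-case statement. The next result shows that $\kappa$ also describes the difficulty near each individual matrix.

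**Theorem 8.** *Let $\mathbf M$ be any matrix of rank $r$, and let $0<\delta<1/4$. Suppose that $r\kappa\le\delta^2\min(m,n)$ and $\log(1/\epsilon)\le\delta\sqrt\kappa$. Let $\mathcal N$ consist of the rank-$r$ matrices $\mathbf M'$ that differ from $\mathbf M$ in at most $2\kappa$ entries and satisfy $\kappa(\mathbf M')\ge(1-\delta)^2\kappa$. Then*

$$Q_\epsilon(\mathcal N)\ge(1-4\delta)\frac{mn}{\kappa}\log\frac1\epsilon .$$

If the condition on $r\kappa$ fails, then $mn/\kappa\le D/\delta^2$. So that condition excludes only matrices for which $mn/\kappa$ is within a constant factor of the degrees of freedom, or smaller.

## 4 Examples

In both examples, $m=n$ and $\epsilon$ is constant.

**The gain from the parameter.** Let $r=2s\le n/2$. Take an $s\times(n-s)$ matrix $\mathbf G$ whose $s\times s$ minors are all nonzero, and let $\mathbf M$ be block diagonal with blocks $\mathbf G$ and $\mathbf G^\top$. Then $\psi(\mathbb U)=\psi(\mathbb V)=1$, so (1) exceeds $n^2$.

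If $y^\top\mathbf Mx\ne0$, then one of the two blocks contributes a nonzero term. Every nonzero vector in the row space of $\mathbf G$ has at least $n-r+1$ nonzero entries. Hence $\kappa\ge n-r+1$, and Theorem 3 gives $D+\mathcal O(n\sqrt r)$ observations.

**The gain from the probes.** Let $\mathbf M$ vanish outside a $2r\times2r$ block of rank $r$ whose $r\times r$ minors are all nonzero. Then $\kappa\ge(r+1)^2$. Every residual is supported in the block, so finding all pivots from uniform entries alone takes at least $n^2/(4r)$ draws in expectation. For $r=n^{1/3}$, this count and (1) are both of order $n^{5/3}$. **ERP** uses $\mathcal O(n^{4/3}\log n)$ observations.

## 5 Conclusion

In the range of Corollary 7, the cost of adaptive exact completion is the number of degrees of freedom plus a coupon-collector term governed by $\kappa$, each with coefficient one. We do not claim that the error term $E$ is optimal. We also leave open the sharp constant when $r$ is bounded, when $\epsilon$ is constant or exponentially small in $r$, and when $K=\mathcal O(\log^2(r/\epsilon))$. The upper bounds hold in those ranges as well.

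## A Properties of the Joint Nonsparsity-Number

### A.1 Proof of Lemma 1

Put $\sigma=y^\top\mathbf Sx$, $\mathbf P=\mathbf I-xy^\top\mathbf S/\sigma$ and $\mathbf P'=\mathbf I-\mathbf Sxy^\top/\sigma$. Then

$$\mathbf S'=\mathbf S\mathbf P=\mathbf P'\mathbf S,\qquad y^\top\mathbf S'=0 .$$

So $\operatorname{col}(\mathbf S')$ lies in $\{c\in\operatorname{col}(\mathbf S):y^\top c=0\}$, a proper subspace of $\operatorname{col}(\mathbf S)$. Since $\mathbf S-\mathbf S'$ has rank one, the rank falls by exactly one.

Moreover, $\mathbf P'\mathbf S\mathbf P=\mathbf P'\mathbf S'=\mathbf S'$. Given $x',y'$ with $y'^\top\mathbf S'x'\ne0$, put $x''=\mathbf Px'$ and $y''=\mathbf P'^\top y'$. Then

$$\mathbf Sx''=\mathbf S'x',\qquad \mathbf S^\top y''=\mathbf S'^\top y',\qquad y''^\top\mathbf Sx''=y'^\top\mathbf S'x'\ne0 .$$

Thus every value in the minimum defining $\kappa(\mathbf S')$ also occurs in the minimum defining $\kappa(\mathbf S)$. ∎

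### A.2 Proof of Lemma 2

(a) Take a nonzero $c\in\operatorname{col}(\mathbf S)$. On its support $a_i\le\|c\|_0$, so $\Phi\ge1$. Every $a_i$ is at least $\psi(\operatorname{col}\mathbf S)$, which gives the second upper bound.

For the first, build a basis $c^1,c^2,\dots$ of $\operatorname{col}(\mathbf S)$ by taking $c^h$ to be a sparsest vector outside the span of its predecessors. For a nonzero row $i$, let $h$ be the first index with $c^h_i\ne0$. Any $c$ with $c_i\ne0$ lies outside the span of $c^1,\dots,c^{h-1}$. Hence $a_i=\|c^h\|_0$. The rows assigned to $h$ lie in the support of $c^h$, so together they contribute at most one to $\Phi$.

(b) For a nonzero row $i$, let $c=\mathbf Sx$ attain $a_i$. Since $e_i^\top\mathbf Sx\ne0$, we have $a_i\|\mathbf S_{i:}\|_0\ge\kappa(\mathbf S)$. Divide by $a_i$ and sum over $i$.

(c) No $a_i$ decreases, because $\operatorname{col}(\mathbf S')\subseteq\operatorname{col}(\mathbf S)$. The pivot column shows that $a_i(\mathbf S)\le|A|$ for $i\in A$. Each of the $f|A|$ rows of $A$ that vanish therefore removes at least $1/|A|$ from $\Phi$. ∎

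## B Proof of Theorem 3

The proof has five steps.

- *Step 1.* Bound the observations by the numbers of rounds and failed probes.
- *Step 2.* Show that the potential decays geometrically over funded rounds.
- *Step 3.* Bound the number of rounds in which the potential is large.
- *Step 4.* Bound the failed probes after the potential has become small.
- *Step 5.* Combine the estimates.

Put $\rho=\kappa/(mn)$. We analyze the run with the stopping rule removed; the actual run is an initial part of it. Let $W$ now denote the total number of failed probes in this run.

By Lemma 1, every residual has rank $r-\widehat r$ and satisfies $\kappa(\mathbf S)\ge\kappa$. In particular, $\widehat r=r$ implies $\widehat{\mathbf M}=\mathbf M$. Call a round a *hit* if its random entry has nonzero residual. By Lemma 2(b),

$$\Pr(\text{hit}\mid\text{past})\ge\rho\,\Phi(\mathbf S).\tag{2}$$

There are at most $r$ hits. Also $W\le r$, since each probe follows its own pivot. Hence every round $N\ge(r+1)n$ is funded.

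*Step 1.* A pivot makes its row and column of the residual zero, and zero rows and columns stay zero. So the pivot rows are distinct, as are the pivot columns, and together they contain at most $D$ entries. A successful probe reads the next pivot row.

Let $W_N$ be the number of failures in the first $N$ rounds. These rounds use at most $D+N+nW_N$ observations, and the funding rule gives

$$nW_N\le N.\tag{3}$$

Every unfunded round has index less than $(W+1)n$. Thus the $F$-th funded round has index at most $F-1+(W+1)n$. The number of observations up to its end is at most

$$D+(F-1)+n+2nW.\tag{4}$$

*Step 2.* We prove the following in a form that also serves for unknown rank.

**Lemma 9.** *For integers $s,F\ge1$, the probability that $\widehat r<\min(s,r)$ at the end of the $F$-th funded round is at most $se^{-\rho F}$.*

*Proof.* Let $\Psi=\min\{\Phi(\mathbf S),(s-\widehat r)_+\}$. This quantity never increases and is initially at most $s$. By Lemma 2(a), $\Psi\ge1$ when $\widehat r<\min(s,r)$, and $\Psi=0$ otherwise.

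Suppose that a pivot is about to be made in a funded round, from a state with $\Psi\ge1$. We claim that the expected value of $\Psi$ at the end of the round is at most $\Psi-1$. We use induction on $\operatorname{rank}\mathbf S$.

Let $\Psi'$ be the value after the pivot, and let $f$ be the probability that the following probe fails. The pivot lowers $\Phi$ by at least $f$, by Lemma 2(c). It lowers $s-\widehat r$ by $1\ge f$. Hence $\Psi'\le\Psi-f$.

If $\Psi'=0$, the claim holds. This covers the case of rank one. Otherwise, with probability $f$ the round ends at $\Psi'$. With probability $1-f$ another pivot follows, and the induction hypothesis applies to it. The expected final value is therefore at most

$$f\Psi'+(1-f)(\Psi'-1)=\Psi'+f-1\le\Psi-1 .$$

This proves the claim.

Whether a round is funded is determined before its random entry is drawn. By (2), the claim and $\Phi\ge\Psi$, a funded round multiplies $\Psi$ by at most $1-\rho$ in conditional expectation. Unfunded rounds do not increase $\Psi$. After $F$ funded rounds, $\mathbb E\Psi\le s(1-\rho)^F$. Markov's inequality completes the proof. ∎

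Taking $s=r$ and letting $F\to\infty$ shows that **ERP** halts almost surely.

*Step 3.* Fix $h\ge0$, and let $N_h$ be the number of rounds that begin with $\Phi>h$. Since $\Phi$ never increases, these are the first $N_h$ rounds, and $N_h$ is a stopping time. By (2) and Lemma 2(a), each of them is a hit with conditional probability at least $q=\rho\max(h,1)$.

Let $H_N$ count the hits in the first $N$ rounds, and put $N'=\min(N,N_h)$. Since $1-q/2\le e^{-q/2}$, the process $2^{-H_{N'}}e^{qN'/2}$ is a supermartingale starting at one. As $H_{N'}\le r$, monotone convergence gives $\mathbb Ee^{qN_h/2}\le2^r$. By Markov's inequality,

$$\Pr\Big(N_h>\frac{2(r+\lambda)}{\rho\max(h,1)}\Big)\le\frac\epsilon3.\tag{5}$$

*Step 4.* Let $W'$ count the failed probes after round $N_h$. Follow the quantity $2^{W'}e^{\Phi(\mathbf S)}$ from the end of that round, when it is at most $e^h$.

Treat a pivot and its probe, if there is one, as a single step. The pivot multiplies the quantity by at most $e^{-f}$. The probe multiplies it by $1+f\le e^f$ in conditional expectation. There are at most $r$ such steps, so $\mathbb E\,2^{W'}\le e^h$. Since $2^{3/2}>e$,

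$$\Pr\big(W'>\tfrac32(h+\lambda)\big)\le\frac\epsilon3.\tag{6}$$

*Step 5.* By (3), $nW\le N_h+nW'$. So for $h>0$, (5) and (6) show that with probability at least $1-2\epsilon/3$,

$$n+2nW\le n+\frac{4(r+\lambda)}{\rho h}+3n(h+\lambda).$$

For $h=\sqrt{(r+\lambda)/(\rho n)}$, the right side is at most $4n\lambda+7n\sqrt{m(r+\lambda)/\kappa}$.

For $h=m/\psi(\mathbb U)$, Lemma 2(a) gives $N_h=0$. Then (6) alone gives $n+2nW\le4n\lambda+3mn/\psi(\mathbb U)$.

Choosing the better of these two deterministic values of $h$, we obtain

$$\Pr(n+2nW>E)\le2\epsilon/3.\tag{7}$$

Apply Lemma 9 with $s=r$ and $F=\lceil\rho^{-1}\log(3r/\epsilon)\rceil$. Except with probability $\epsilon/3$, **ERP** has halted by the end of the $F$-th funded round. Together with (4) and (7), this proves the first bound of the theorem.

For the second bound, take $h=0$. The algorithm halts in round $N_0$. By (3), it makes at most $D+2N_0$ observations, and (5) gives the result. Both bounds are deterministic numbers, so the smaller one holds with probability at least $1-\epsilon$. ∎

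### B.1 Proof of Corollary 4

Write $\ell=\log(3r/\epsilon)\ge\lambda>1$.

(a) If $\lambda\le r$, then $rn\le D$ and the inequality of arithmetic and geometric means give

$$E\le\frac{4\lambda}{r}D+7\sqrt{\frac{2DX}{\ell}}\le\frac{4\lambda}{r}D+\frac5{\sqrt\ell}(D+X).$$

This proves the stated factor, which is at most $10$. If $\lambda>r$, the second bound of Theorem 3 is at most $D+8X$.

(b) Use $\kappa\ge\psi(\mathbb U)\psi(\mathbb V)$. With $k=\psi(\mathbb U)\le m$, the three terms $X$, $4n\lambda$ and $3mn/k$ are at most $1$, $4$ and $3$ times $mn\ell/k$, respectively. The other branch is immediate. ∎

## C Proof of Theorem 5

Suppose that **ERPE** stops with $\widehat r<r$ and with index $b$. Then the counter was below $\min(2^b,r)$ at the end of the $T_b$-th funded round. By Lemma 9 and $K\le\kappa$, the probability that this happens for some $b$ is at most

$$\sum_{b\ge0}2^be^{-\rho T_b}\le\sum_{b\ge0}\frac{\epsilon}{3(b+1)(b+2)}=\frac\epsilon3 .$$

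Let $b^*$ be the least integer with $r<2^{b^*}$. Then $2^{b^*}\le2r$ and $(b^*+1)(b^*+2)\le\log_2^2(8r)$. Since $T_b$ is nondecreasing in $b$, the algorithm stops by the end of the $T_{b^*}$-th funded round. Now apply (4) with $F=T_{b^*}$, and then (7). ∎

## D Proofs of the Lower Bounds

We take algorithms to be measurable. We may assume that an algorithm with budget $Q$ respects that budget on every input.

### D.1 Searching for Hidden Rectangles

**Lemma 10.** *Let $I,J$ be finite sets. Draw $s$ independent rectangles in $I\times J$, each the product of the set of $k'$ independent uniform elements of $I$ and the set of $t'$ independent uniform elements of $J$. A procedure makes at most $p|I||J|$ adaptive queries, where $0\le p<1$. Each query reveals, in full, all rectangles that contain it. Then the probability that all rectangles are hit is at most $(1-\pi)^s$, where $\pi=(1-p)^{k't'}$.*

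*Proof.* For $\Omega\subseteq I\times J$, let $\pi(\Omega)$ be the probability that one rectangle avoids $\Omega$. Suppose that $|\Omega|\le p|I||J|$.

Let $y_j$ be the fraction of $i\in I$ with $(i,j)\notin\Omega$. Given the rows of the rectangle, let $Y$ be the fraction of columns that contain no point of $\Omega$ in those rows. Two applications of Jensen's inequality give

$$\pi(\Omega)=\mathbb E\,Y^{t'}\ge(\mathbb EY)^{t'}=\Big(\frac1{|J|}\sum_jy_j^{k'}\Big)^{t'}\ge\pi .$$

Fix the seed of the procedure. Let $\Omega_\nu$ be the set of its first $\nu$ queries, let $\pi_\nu=\pi(\Omega_\nu)$, and let $u_\nu$ be the number of rectangles not yet hit.

A given history fixes the revealed rectangles and requires only that each of the others avoid $\Omega_\nu$. Given the history, the unrevealed rectangles are therefore independent. Each survives the next query with probability $\theta=\pi_{\nu+1}/\pi_\nu$. Consequently,

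$$\mathbb E\Big[\Big(1-\frac{\pi}{\pi_{\nu+1}}\Big)^{u_{\nu+1}}\,\Big|\,\text{history}\Big]=\Big(1-\theta+\theta\Big(1-\frac\pi{\pi_{\nu+1}}\Big)\Big)^{u_\nu}=\Big(1-\frac\pi{\pi_\nu}\Big)^{u_\nu},$$

with the convention $0^0=1$. This nonnegative martingale starts at $(1-\pi)^s$ and equals one when all rectangles have been hit. ∎

### D.2 Proof of Theorem 6

In case (a), put $k=t=\lceil\sqrt K\rceil$. In both cases, $kt=(1+o(1))K$ and $\min(k,t)/L\to\infty$. Also, $\mathcal C$ contains every rank-$r$ matrix with $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$.

Put $X=mnL/(kt)$, fix $0<\delta<1/4$, and consider a successful algorithm with budget $Q$. It suffices to show that $Q\ge(1-2\delta-o(1))(D+X)$. All statements below are for sufficiently large members of the sequence of parameters.

*Step 1: $Q\ge D$.* This is the standard dimension count. Draw the $D$ entries in the first $r$ rows and the first $r$ columns as independent Gaussians. Complete them to a matrix of rank $r$. The remaining entries are rational functions of these parameters.

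No $r\times r$ minor vanishes identically, as a product of two Vandermonde matrices shows. So almost surely $\psi(\mathbb U)\ge m-r+1$ and $\psi(\mathbb V)\ge n-r+1$, and the matrix is in $\mathcal C$.

Suppose that $Q<D$. Fix the seed and a set $\Omega$ of at most $Q$ entries. Consider the parameters for which the algorithm observes exactly $\Omega$ and succeeds. On this set, the rational map from parameters to entries in $\Omega$ is injective.

Outside a null set, that map has constant rank less than $D$. So locally, in smooth coordinates, it is a projection. By Fubini's theorem, a measurable set on which it is injective is null. There are finitely many sets $\Omega$, so the success probability is zero, a contradiction.

This settles the case $X\le\delta D$. From now on assume $X>\delta D\ge\delta r\max(m,n)$. Then

$$\frac{rk}{m}<\frac{L}{\delta t}\to0,\qquad\frac{rt}{n}<\frac{L}{\delta k}\to0.\tag{8}$$

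*Step 2: the hard distribution.* Let $s=\lceil\delta r\rceil$. Fix disjoint row sets $A_1,\dots,A_{r-s}$ of size $k$ and disjoint column sets $B_1,\dots,B_{r-s}$ of size $t$. Let $I$ and $J$ be the remaining rows and columns. By (8), $|I|=(1-o(1))m$ and $|J|=(1-o(1))n$.

Draw rectangles $A'_g\times B'_g\subseteq I\times J$, for $g\le s$, as in Lemma 10, with $k'=\lceil(1+\delta)k\rceil$ and $t'=\lceil(1+\delta)t\rceil$. Draw $c_1,\dots,c_s$ independently and uniformly from $[1,2]$, and set

$$\mathbf M^\circ=\sum_{h\le r-s}1_{A_h}1_{B_h}^\top+\sum_{g\le s}c_g1_{A_g'}1_{B_g'}^\top .$$

Call the draw *good* if each $A'_g$ has at least $k+1$ rows that lie in no other $A'_{g'}$, and each $B'_g$ likewise has at least $t+1$ columns of its own.

To estimate the probability of this, fix $g$. Expose the other row sets first, and then the $k'$ draws of $A'_g$ one at a time. Each draw repeats an exposed row with conditional probability at most $\beta=sk'/|I|$, and $\beta\to0$ by (8).

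If $A'_g$ has at most $k$ rows of its own, then at least $\delta k$ of its draws are repeats. This has probability at most $2^{k'}\beta^{\delta k}\le e^{-k}$. The same argument applies to columns. Hence the draw is good except with probability $r(e^{-k}+e^{-t})\le\epsilon$.

*Step 3: observations outside $I\times J$.* Define a *cell* to be a set $\{i\}\times B_h$ with $i\in I$, or a set $A_h\times\{j\}$ with $j\in J$. The cells are pairwise disjoint and avoid $I\times J$. Their number is

$$Z=(r-s)(|I|+|J|)\ge(1-\delta-o(1))D .$$

For a cell $z$, let $\mathbf M^z$ be $\mathbf M^\circ$ with $1$ added to every entry of $z$. This adds one index to some $A_h$ or $B_h$.

Fix a good draw. Each of $\mathbf M^\circ$ and $\mathbf M^z$ is a sum of $r$ outer products. Every left factor is nonzero on at least $k$ coordinates where all other left factors vanish. Every right factor has at least $t$ such coordinates. So these matrices have rank $r$, $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$, and they belong to $\mathcal C$.

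Suppose that the run on $\mathbf M^\circ$ outputs $\mathbf M^\circ$ without touching $z$. With the same seed, the run on $\mathbf M^z$ is identical and therefore wrong. So this event has probability at most $\epsilon$. By Markov's inequality, the probability of a correct output with more than $\delta Z$ untouched cells is at most $\epsilon/\delta$.

Now average over the draw. With probability at least $1-2\epsilon-\epsilon/\delta\ge1-2\epsilon/\delta$, the output is correct and at most

$$Q'=Q-(1-\delta)Z$$

observations lie in $I\times J$. In particular, $Q'\ge0$.

*Step 4: observations inside $I\times J$.* A run that misses rectangle $g$ does not depend on $c_g$, so its output is correct for at most one value of $c_g$. Thus, almost surely, a correct run hits every rectangle.

Put $p=Q'/(|I||J|)$. If $p\ge1$, then $Q'\ge X$, because $X=o(mn)$. Suppose that $p<1$.

Given the coefficients $c_g$, the procedure of Lemma 10 can simulate the algorithm. Indeed, entries outside $I\times J$ are deterministic, and an entry inside is determined by the rectangles containing it. Stop the simulation before it exceeds $Q'$ observations in $I\times J$. Step 3 and Lemma 10 give

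$$1-\frac{2\epsilon}{\delta}\le(1-\pi)^s\le\frac1{1+s\pi}.$$

Hence $s\pi\le4\epsilon/\delta$, and so $(1-p)^{k't'}\le4\epsilon/(\delta^2r)$. Since $L\to\infty$ and $L/(k't')\to0$,

$$p\ge1-\exp\Big(-\frac{L-\log(4/\delta^2)}{k't'}\Big)=(1-o(1))\frac{L}{(1+\delta)^2kt}.$$

In both cases $Q'\ge(1-2\delta-o(1))X$. Therefore

$$Q=Q'+(1-\delta)Z\ge(1-2\delta-o(1))(D+X).\qquad∎$$

### D.3 Proof of Corollary 7

Every member of $\mathcal C$ has $\kappa\ge K$. Since $\lambda=o(r)$, the estimate in Section B.1 gives $E=o(D+mnL/K)$, uniformly over $\mathcal C$. The logarithms in Theorems 3 and 5 are both $(1+o(1))L$. Cutting either algorithm off at its stated bound gives the upper estimate. Theorem 6 gives the lower one. ∎

### D.4 Proof of Theorem 8

Let $x,y$ attain $\kappa$, scaled so that $y^\top\mathbf Mx=1$. In this proof, put $k=\|\mathbf Mx\|_0$ and $t=\|\mathbf M^\top y\|_0$, so that $kt=\kappa$. After transposing if necessary, assume $t\ge\sqrt\kappa$. By Lemma 1, the matrix $\mathbf M_0=\mathbf M-\mathbf Mxy^\top\mathbf M$ has rank $r-1$ and $\kappa(\mathbf M_0)\ge\kappa$.

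*Step 1: moving the rank-one piece.* Let

$$I=\{i:a_i(\mathbf M_0)>k/\delta\},\qquad J=\{j:a_j(\mathbf M_0^\top)>t/\delta\}.$$

Since $\Phi(\mathbf M_0)\le r$, at most $rk/\delta\le\delta m$ rows lie outside $I$. Likewise, at most $\delta n$ columns lie outside $J$.

Take $A\subseteq I$ of size $k$, $B\subseteq J$ of size $t$, and $c\in[1,2]$. We claim that $\mathbf M'=\mathbf M_0+c1_A1_B^\top$ belongs to $\mathcal N$. It differs from $\mathbf M$ in at most $2\kappa$ entries.

A vector $w\in\operatorname{col}(\mathbf M_0)$ either vanishes on $A$ or has more than $k/\delta$ nonzero entries. Hence $1_A\notin\operatorname{col}(\mathbf M_0)$, and for every scalar $\alpha$,

$$\|w+\alpha1_A\|_0\ge(1-\delta)\max\big(\|w\|_0,\|\alpha1_A\|_0\big).\tag{9}$$

The same holds for $1_B$ and the row space. In particular, $\mathbf M'$ has rank $r$.

If $y'^\top\mathbf M'x'\ne0$, then $y'^\top\mathbf M_0x'\ne0$ or $(1_A^\top y')(1_B^\top x')\ne0$. By (9) and its analogue for rows, the product $\|\mathbf M'x'\|_0\|\mathbf M'^\top y'\|_0$ is at least $(1-\delta)^2\kappa(\mathbf M_0)$ in the first case. It is at least $(1-\delta)^2kt$ in the second. This proves the claim.

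*Step 2: finding it.* Choose $A$, $B$ and $c$ uniformly and independently. Fix the seed of an algorithm with budget $Q$, and let $\Omega$ be the set it observes on $\mathbf M_0$. If $A\times B$ avoids $\Omega$, the run on $\mathbf M'$ is the same for every $c$, so it almost surely fails.

Let $Y$ count the columns of $J$ that contain no point of $\Omega$ in the rows $A$. Then $\mathbb EY\ge|J|-Qk/|I|$. Given $A$, the probability that the rectangle avoids $\Omega$ is

$$\prod_{b=0}^{t-1}\frac{(Y-b)_+}{|J|-b}\ \ge\ \Big(\frac{(Y-t)_+}{|J|-t}\Big)^t .$$

The right side is convex and nondecreasing in $Y$. Jensen's inequality and averaging over the seed give

$$\epsilon\ge\Big(1-\frac{Qk}{|I|(|J|-t)}\Big)_+^t,\qquad\text{so}\qquad Q\ge\frac{|I|(|J|-t)}{k}\big(1-\epsilon^{1/t}\big).$$

Finally, $|I|\ge(1-\delta)m$ and $|J|-t\ge(1-2\delta)n$. Since $\log(1/\epsilon)/t\le\delta$, we also have $1-\epsilon^{1/t}\ge(1-\delta/2)\log(1/\epsilon)/t$. Multiplying these three estimates gives $Q\ge(1-4\delta)\frac{mn}{\kappa}\log\frac1\epsilon$. ∎
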